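\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathcal{I}}
\DeclareMathOperator{\An}{An}
\DeclareMathOperator{\Var}{Var}

\title{Ultra-marginal Feature Importance without Gaussianity:\\
Causal Guarantees for Arbitrary Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ultra-marginal feature importance (UMFI) scores a feature by the predictive power it adds to a version of the data that has been made independent of it. Janssen, Guan and Robeva proved that UMFI obeys three axioms for explaining data when the data are Gaussian and faithful to a causal graph. We remove the Gaussian assumption in two ways. First, we replace it with a necessary and sufficient condition. For faithful data with finite mutual information, UMFI can be optimally computed so as to obey all three axioms if and only if each feature unrelated to the response is independent of the posterior of the response, in every feature set containing it. Two of the axioms can always be met. We also determine the graphs on which the condition is automatic, both for general models and for linear models with arbitrary noise. Second, we give an explicit preprocessing, built from the conditional rank of the response, under which all three axioms hold for every faithful distribution and for a class of losses. It needs no knowledge of the graph and returns the original scores on Gaussian data.
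\end{abstract}

\section{INTRODUCTION}

A scientist who computes feature importance from observational data usually wants to know which measurements are related to an outcome. Scores designed for prediction can mislead here. They may dismiss a relevant feature because it has a duplicate, or reward an unrelated feature because it helps to denoise another one \citep{catav,harel,wilming}.

\citet{umfi} addressed these problems with three axioms: elimination, invariance under redundant information and symmetry under duplication (IRI \& SD), and blood relation. They also introduced ultra-marginal feature importance (UMFI). To score a feature $X$, UMFI replaces the feature set $F$ by a preprocessing $S$ that is independent of $X$, and then measures what $X$ adds to $S$ in predicting the response $Y$. Their main result, Theorem 3.1 of that paper, assumes that the data are multivariate Gaussian and faithful to the causal graph, and that predictive power is mutual information. It shows that regression residuals then form an optimal preprocessing for which all three axioms hold.

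This guarantee leaves three gaps. First, Gaussian data contain none of the nonlinear interactions that motivate UMFI. If $\rho_X$ is the correlation of $Y$ with $X$ and $\rho_F$ is its multiple correlation with $F$, the Gaussian score is
\begin{equation}\label{eq:gauss}
\frac12\log\Bigl(1+\frac{\rho_X^2}{1-\rho_F^2}\Bigr),
\end{equation}
so the features are simply ranked by marginal correlation. Second, the theorem does not tell us whether Gaussianity is a convenience or a real restriction. Third, it covers only one measure of predictive power.

We close these gaps with three results. Theorem~\ref{thm:main} gives the exact condition under which optimally computed UMFI can satisfy the axioms. Theorem~\ref{thm:graph} translates the condition into criteria on the causal graph, and shows that it can fail arbitrarily close to a Gaussian distribution. A universal guarantee must therefore give up part of optimality. Theorem~\ref{thm:rank} does so by letting the preprocessing use the conditional rank of the response, and obtains all three axioms from a single rule with no restriction on the form of the distribution. The marginal score $I(Y;X)$ also satisfies the axioms, but it does so by ignoring the other features. Our aim is to obtain them for UMFI.

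Section~\ref{sec:axioms} fixes notation and recalls the axioms. Section~\ref{sec:optimal} treats optimal preprocessings, and Section~\ref{sec:rank} presents the new preprocessing with its algorithm. Section~\ref{sec:examples} works through examples, and Section~\ref{sec:conclusion} discusses limitations. The Supplement contains the remaining proofs.

\subsection*{Related Work}

UMFI grew out of the marginal contribution feature importance (MCI) of \citet{catav}. To our knowledge, the best non-Gaussian results on its axioms are those of \citet{umfi} themselves. They observe that IRI \& SD, and one direction of the blood relation axiom, do not need Gaussianity. Their Theorem C.2 proves the elimination inequality for the chained optimal transport of \citet{johndrow} when the eliminated feature is last in the chain. This does not give one score that works for all eliminations. Their Theorems C.4 and C.5 derive the blood relation axiom from assumptions on the preprocessing itself: that it belongs to a second faithful causal model, or that it has no synergy with the feature. They do not determine when such a preprocessing exists.

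More recently, \citet{martin} introduced cc-Shapley values. These are multivariate and vanish on features that are d-separated from the response, but they require the causal graph. \citet{du} attribute importance through independent latent coordinates, with the aim of giving zero to features that are irrelevant to the regression function and independent of all other features.

Independent representations that preserve information are classical \citep{rosenblatt}. They are studied as functional representations \citep{li,coban}, as privacy-preserving signals \citep{strack}, and in information decomposition \citep{gurushankar}. Their existence is not new; our concern is how to choose them consistently across feature sets. Redrawing a variable while holding a conditional rank fixed is also a known device, which \citet{gao} use to define counterfactual Sobol indices on a given causal graph. We apply it to one feature and the response, with no causal interpretation, and then predict the result from the original features. The monotonicity we use is due to \citet{chen}.

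\section{PREPROCESSINGS AND AXIOMS}\label{sec:axioms}

\subsection{Background and Notation}

Let $F=\{X_1,\dots,X_p\}$ be a set of features with values in standard Borel spaces, and let $Y$ be a real response. Class labels are coded as integers. Functions are measurable, and null sets are ignored. We write $\I(A)$ for the set of functions of $A$, and $P_{Y|A}$ for the conditional law of $Y$ given $A$. This \emph{posterior} is a random probability measure and belongs to $\I(A)$. A \emph{seed} is a uniform variable on $(0,1)$ independent of the data and of all other seeds. A \emph{pair} $(A,X)$ consists of a feature set $A\subseteq F$ and a feature $X\in A$.

Let $\nu(S)$ be the reduction in Bayes risk obtained by observing $S$. Let $d(P,P')$ be the regret of acting optimally for $P'$ when $Y$ has law $P$. The UMFI of a pair $(A,X)$ with preprocessing $S$ is
\begin{equation}\label{eq:umfi}
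U(A,X)=\nu(S,X)-\nu(S)=\E\,d\bigl(P_{Y|S,X},P_{Y|S}\bigr)=:\Delta(Y;X\mid S).
\end{equation}
The expectation serves as the definition if $\nu$ is infinite. For $\nu=I(Y;\cdot)$, the regret is the Kullback--Leibler divergence and $U(A,X)=I(Y;X\mid S)$. Increasing affine changes of $\nu$ affect none of the axioms.

\begin{definition}[\citealp{umfi}]\label{def:optimal}
A preprocessing $S$ for $(A,X)$ is optimal if
\[
\text{(P1) } S\in\I(A),\qquad \text{(P2) } S\indep X,\qquad \text{(P3) } I(Y;S,X)=I(Y;A).
\]
\end{definition}

We call $S$ \emph{seeded} if (P1) is relaxed to $S\in\I(A,\xi)$ for a seed $\xi$. In either case, when $I(Y;A)<\infty$, the chain rule shows that (P3) is equivalent to $Y\indep A\mid(S,X)$.

We will use conditional ranks repeatedly. For a real variable $W$ and any variable $T$, put $H(w|t)=\mathbb P(W\le w\mid T=t)$ and $Q(t,r)=\inf\{w:H(w|t)\ge r\}$. With a seed $\xi$, the \emph{rank of $W$ given $T$} is
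\[
R=(1-\xi)H(W{-}\,|T)+\xi H(W|T).
\]
The distributional transform \citep{ruschendorf}, applied for each value of $T$, gives
\begin{equation}\label{eq:rank}
R\text{ is uniform on }(0,1),\qquad R\indep T,\qquad W=Q(T,R).
\end{equation}
If the conditional law of $W$ is atomless, then $R=H(W|T)$ and the seed is not used.

\subsection{Axioms}

The features and the response are among the vertices of a directed acyclic graph $G$, which may have latent vertices and for which the full distribution is Markov. Let $\An(V)$ be the set of ancestors of $V$, including $V$. A feature $X$ is \emph{blood related} to $Y$, written $X\in BR_G(Y)$, if $\An(X)\cap\An(Y)\ne\emptyset$. The axioms of \citet{umfi} ask the following of all pairs.

\begin{enumerate}
\item \textbf{Elimination:} $U(A,X)\le U(B,X)$ whenever $A\subseteq B$.
\item \textbf{IRI \& SD:} $U(A\cup\{\hat X\},X)=U(A,X)$ if $\hat X\in\I(A)$, and $U(A,\hat X)=U(A,X)$ if $\hat X\in A$ is a bijective function of $X$.
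\item \textbf{Blood relation:} $U(A,X)>0$ if and only if $X\in BR_G(Y)$.
\end{enumerate}

Any redundant features of interest are counted among the members of $F$. Define a preorder on pairs by
\[
(A,\hat X)\preceq(B,X)\iff \sigma(\hat X)=\sigma(X)\ \text{ and }\ \sigma(A)\subseteq\sigma(B).
\]
A score that is monotone for $\preceq$ satisfies the first two axioms, since the pairs compared in the second axiom precede each other.

The only consequence of faithfulness that we need is
\begin{equation}\label{eq:MF}
X\indep Y\iff X\notin BR_G(Y)\qquad\text{for all }X\in F.\tag{MF}
\end{equation}
Some such assumption is unavoidable. With independent fair input bits, the models $Y=X\oplus Z$ and $Z=X\oplus Y$ have the same distribution, but $X$ is blood related to $Y$ in only one of them.

\section{OPTIMALLY COMPUTED UMFI}\label{sec:optimal}

\subsection{The Exact Condition}

A \emph{selection} assigns a preprocessing to every pair. The choice matters even for Gaussian data. If $X,Z,N$ are independent standard normal variables and $Y=Z+N$, then both $Z$ and $Z\operatorname{sign}(X)$ are optimal for $(\{X,Z\},X)$, but only the first gives $X$ zero importance. The theorem of \citet{umfi} says that Gaussian data admit a good selection. We now identify all data that do.

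\begin{definition}
A pair $(A,X)$ is obstructed if $X\notin BR_G(Y)$ and $X$ is not independent of the posterior $P_{Y|A}$.
\end{definition}

\begin{definition}
The feature set $F$ is regular if, for all $A\subseteq F$ and $Z\in F$, either $Z\in\I(A)$ or the conditional law of $Z$ given $A$ is almost surely atomless.
\end{definition}

Every feature set with a joint density is regular, and so is every Gaussian one, degenerate or not. Adding duplicates preserves regularity.

\begin{theorem}\label{thm:main}
Let $\nu=I(Y;\cdot)$, and let $(F,Y)$ have any distribution with $I(Y;F)<\infty$.
\begin{enumerate}[(i)]
\item There is a selection of optimal preprocessings for which UMFI satisfies the elimination and IRI \& SD axioms.
\item Under \eqref{eq:MF}, there is a selection for which UMFI satisfies all three axioms. It obeys (P1) and (P2) at every pair, and is optimal at every unobstructed pair.
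\item At an obstructed pair, every optimal preprocessing, seeded or not, violates the blood relation axiom.
\end{enumerate}
The selections in (i) and (ii) are deterministic if $F$ is regular, and seeded otherwise. In particular, under \eqref{eq:MF}, UMFI can be optimally computed so as to satisfy all three axioms if and only if no pair is obstructed.
\end{theorem}

\begin{proof}
(i) Elimination and IRI \& SD.

Call $S$ a \emph{complement} for $(A,X)$ if it obeys (P1) and (P2) and $A\in\I(S,X)$. Seeds are allowed only if $F$ is not regular. Every complement is optimal. Let $J(A,X)$ be the set of values $I(Y;X\mid S)$ attained by complements. Lemmas~\ref{lem:extend} and~\ref{lem:interval} in the Supplement show that $J(A,X)$ is a nonempty interval. They also show that if $(A,\hat X)\preceq(B,X)$, then each element of $J(A,\hat X)$ is at most some element of $J(B,X)$.

Choose any $a(A,X)\in J(A,X)$ for each of the finitely many pairs. In the spirit of MCI, put
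\begin{equation}\label{eq:max}
u(B,X)=\max\{a(A,\hat X):(A,\hat X)\preceq(B,X)\}.
\end{equation}
This score is monotone for $\preceq$. It is at least $a(B,X)\in J(B,X)$, and it is at most some element of $J(B,X)$. Since $J(B,X)$ is an interval, a complement for $(B,X)$ attains $u(B,X)$. Select that complement.

(ii) All three axioms.

If $X\in BR_G(Y)$, keep the selection from (i). Lemma~\ref{lem:mono} and \eqref{eq:MF} give $U(A,X)\ge I(Y;X)>0$.

If $X\notin BR_G(Y)$ and $(A,X)$ is unobstructed, select $S=P_{Y|A}$. Then (P1) and (P2) hold. The tower property gives $P_{Y|S}=P_{Y|S,X}=P_{Y|A}$, so (P3) holds and $U(A,X)=0$. If $(A,X)$ is obstructed, select a constant, so that $U(A,X)=I(Y;X)=0$.

This proves the blood relation axiom. By \eqref{eq:MF}, membership in $BR_G(Y)$ depends only on $\sigma(X)$, so the score is still monotone for $\preceq$.

(iii) Obstructed pairs.

Suppose that $S$ is optimal and $I(Y;X\mid S)=0$. Then
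\[
P_{Y|S}=P_{Y|S,X}=P_{Y|S,A}=P_{Y|A}.
\]
The first equality is the vanishing of the score, the second is (P3), and the third holds because $S$ is a function of $A$ and a seed. Thus $P_{Y|A}$ is a function of $S$, and by (P2) it is independent of $X$. At an obstructed pair we must therefore have $U(A,X)>0$, although $X\notin BR_G(Y)$.
\end{proof}

The Gaussian case is recovered as follows. If the data are Gaussian, $X\indep Y$, and $S$ is the vector of residuals of $A$ on $X$, then $X\indep(Y,S)$. Hence $P_{Y|A}=P_{Y|S}$ is independent of $X$, and no pair is obstructed. Moreover, the residuals are complements and their scores \eqref{eq:gauss} are monotone for $\preceq$. Taking these scores as $a$ in \eqref{eq:max} gives $u=a$.

Seeds cannot be avoided for discrete features. Let $X$ be a fair bit and let $Y=Z$ be a bit with $\mathbb P(Z=1|X=0)=1/2$ and $\mathbb P(Z=1|X=1)=1/3$. The only functions of $(X,Z)$ that are independent of $X$ are constants, which fail (P3).

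\subsection{Criteria on the Causal Graph}

We next ask when the graph alone rules out obstructed pairs. Put $\mathcal B=F\cap BR_G(Y)$ and $\mathcal N=F\setminus\mathcal B$. In a \emph{linear model} on $G$, each vertex is a linear combination of its parents plus a noise term. The noise terms are independent and have arbitrary laws.

\begin{theorem}\label{thm:graph}
Fix $G$, $F$ and $Y$.
\begin{enumerate}[(i)]
\item Every distribution that is Markov for $G$ is free of obstructed pairs if and only if $\An(\mathcal N)\cap\An(\mathcal B)=\emptyset$.
\item Every linear model on $G$ is free of obstructed pairs if and only if, for all $X\in\mathcal N$ and $Z\in\mathcal B$, every directed path from $\An(X)$ to $Z$ contains $X$.
\end{enumerate}
When either criterion fails, there is a counterexample that is faithful to $G$, has a joint density, and has $I(Y;F)<\infty$. In (ii), it can be taken arbitrarily close in total variation to a Gaussian model, with only one non-Gaussian noise term.
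\end{theorem}

The proof is in Supplement~\ref{app:graph}. Together with Theorem~\ref{thm:main}, part (ii) separates graphs into two kinds. On the first kind, the guarantee for optimally computed UMFI extends from Gaussian noise to arbitrary noise. On the second kind, it does not extend to any neighbourhood of the Gaussian models.

\section{RANK-MATCHED UMFI}\label{sec:rank}

Theorem~\ref{thm:main}(ii) gives up (P3) at obstructed pairs, and its selection treats related and unrelated features differently. If we give up (P1) instead, one explicit rule works for all features and all distributions. The rule replaces the features of an individual by those of another individual whose response has the same conditional rank.

\begin{definition}\label{def:matched}
Let $R$ be the rank of $Y$ given $X$. The rank-matched preprocessing for $(A,X)$ is a draw $S$ from $P_{A|R}$, conditionally independent of $(F,Y)$ given $R$.
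\end{definition}

We call the regret $d$ \emph{jointly convex} if $d(\int P_t\,\lambda(dt),\int P'_t\,\lambda(dt))\le\int d(P_t,P'_t)\,\lambda(dt)$ for every probability measure $\lambda$. We call it \emph{strict} if $d(P,P')=0$ only when $P=P'$. The logarithmic, Brier and continuous ranked probability scores have both properties. Their regrets are, respectively, the Kullback--Leibler divergence, the squared distance between probability vectors, and the squared $L^2$ distance between distribution functions. The regret of squared error is the squared difference of means, which is jointly convex but not strict.

\begin{theorem}\label{thm:rank}
Let $(F,Y)$ have any distribution, let $d$ be jointly convex, and compute UMFI with the rank-matched preprocessing $S$.
\begin{enumerate}[(i)]
\item UMFI satisfies the elimination and IRI \& SD axioms.
\item If $d$ is strict, then $U(A,X)=0$ if and only if $X\indep Y$. Under \eqref{eq:MF}, UMFI therefore satisfies the blood relation axiom.
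\item $S$ obeys (P2), and $I(Y;S,X)\le I(Y;A)$. It obeys (P3) if the conditional law of $Y$ given $X$ is atomless.
\item If $S_0\in\I(A)$ satisfies $Y\indep A\mid(S_0,X)$ and $X\indep(S_0,R)$, then $S$ and $S_0$ give the same score. In particular, on Gaussian data $S$ gives the same score as linear regression.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $Q$ be the conditional quantile function of $Y$ given $X$. Let $X'$ be a copy of $X$ independent of $(F,Y,R)$, and put $Y'=Q(X',R)$. Since $X\indep R$ and $X\indep S\mid R$, we have $X\indep(S,R)$. Also, $(S,R)$ has the law of $(A,R)$. Thus $(S,R,X)$ has the law of $(A,R,X')$. Since $Y=Q(X,R)$ by \eqref{eq:rank}, the triple $(S,X,Y)$ has the law of $(A,X',Y')$, and
\begin{equation}\label{eq:swap}
U(A,X)=\Delta(Y';X'\mid A).
\end{equation}

(i) Elimination and IRI \& SD.

The variables $X'$ and $Y'$ do not depend on the choice of $A$, and $X'\indep F$. By Lemma~\ref{lem:mono}, the right side of \eqref{eq:swap} is nondecreasing in $\sigma(A)$. Replacing $X$ by a bijective function $h(X)$ leaves $R$ unchanged. If we take $h(X')$ as its independent copy, then $Y'$ and $\sigma(X')$ are unchanged too. So the score is monotone for $\preceq$.

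(ii) Blood relation.

If $X\indep Y$, then $Q(x,r)$ does not depend on $x$, so $Y'$ is a function of $R$. Hence $X'\indep(A,Y')$, which gives $P_{Y'|A,X'}=P_{Y'|A}$ and $U(A,X)=0$. Conversely, Lemma~\ref{lem:mono} gives $U(A,X)\ge\E\,d(P_{Y|X},P_Y)$. For strict $d$, this is positive unless $X\indep Y$.

(iii) Conservation of information.

We have already shown that $X\indep(S,R)$. Furthermore,
\begin{align*}
I(Y;S\mid X)&\le I(R;S\mid X) &&\text{(since $Y=Q(X,R)$)}\\
&=I(R;S) &&\text{(since $X\indep(S,R)$)}\\
&=I(R;A) &&\text{(by equality of laws)}\\
&=I(R;A\mid X) &&\text{(since $X\in A$ and $X\indep R$)}\\
&=I(Y;A\mid X).
\end{align*}
The last step holds because, given $X$, the response is a function of $R$, and $R$ is a function of the response and a seed. Adding $I(Y;X)$ to both sides gives $I(Y;S,X)\le I(Y;A)$. In the atomless case $R\in\I(X,Y)$, so the first line is an equality.

(iv) Agreement with $S_0$.

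Since $R$ is a function of $X$, $Y$ and a seed, the first hypothesis gives $R\indep A\mid(S_0,X)$. The second gives $R\indep X\mid S_0$. By contraction, $R\indep A\mid S_0$, and therefore $(X',Y')\indep A\mid S_0$. As $S_0\in\I(A)$, it follows that $P_{Y'|A}=P_{Y'|S_0}$ and $P_{Y'|A,X'}=P_{Y'|S_0,X'}$. Hence
\[
U(A,X)=\Delta(Y';X'\mid S_0)=\Delta(Y;X\mid S_0),
\]
where the last step uses that $(S_0,R,X')$ and $(S_0,R,X)$ have the same law.

For Gaussian data, let $S_0$ and $E$ be the residuals of $A$ and $Y$ on $X$. Then $A\in\I(S_0,X)$ and $X\indep(S_0,E)$, while $R$ is a function of $E$ and a seed. Both hypotheses hold.
\end{proof}

Part (iii) shows that consulting the response does not inflate the mutual information available about it. For class labels, equality can be arranged by first adding a seed to $Y$. This changes neither \eqref{eq:MF} nor $I(Y;T)$ for any $T\in\I(F)$. Part (iv) also applies to Gaussian copulas, with regression on the latent scale, because ranks are invariant under strictly increasing transformations.

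By \eqref{eq:swap}, the preprocessing never has to be sampled. Algorithm 1 uses two model fits per feature, as the original method does, and the only conditional law it needs beyond these is that of $Y$ given one feature.

\medskip
\noindent\fbox{\parbox{0.97\linewidth}{
\textbf{Algorithm 1:} Rank-matched UMFI of a feature $X\in F$
\begin{enumerate}[nosep]
\item Estimate the conditional distribution and quantile functions $H$ and $Q$ of $Y$ given $X$.
\item Compute the rank $R$ of each observation.
\item For each observation, draw $X'$ from the marginal law of $X$ and set $Y'=Q(X',R)$.
\item Estimate the predictive power about $Y'$ of $F\cup\{X'\}$, and that of $F$. Both sets include $X$.
\item Return the first estimate minus the second.
\end{enumerate}}}

\section{EXAMPLES}\label{sec:examples}

All statements in this section concern population values.

\subsection{Interactions}

Consider the first simulation design of \citet{umfi}, with independent standard normal features and
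\[
Y=X_1+X_2+\operatorname{sign}(X_1X_2)+X_3+X_4.
\]
Here $R\in\I(F)$, so under squared error \eqref{eq:swap} equals $\E\Var(Q(X',R)\mid R)$. By the analysis of variance for the independent inputs $X'$ and $R$, this is $\Var\E[Y|X_i]=1$ plus the variance of their interaction term. That term vanishes exactly when the conditional laws of $Y$ given $X_i$ are translates of one another. They are translates for $X_3$ and $X_4$. They are not for $X_1$ and $X_2$, since $\Var(Y|X_1)=4+2\sqrt{2/\pi}\,\operatorname{sign}(X_1)$. Rank-matched UMFI thus places the two interacting features strictly above the others.

Unlike \eqref{eq:gauss}, the score can also separate features that have the same joint law with the response. Let $X_1,X_2$ be uniform on $\{1,2\}$ and let $N$ be standard normal, all independent. Put
\[
Y=X_1X_2N,\qquad X_3=N\,\mathbf 1\{X_1=2\},\qquad F=\{X_1,X_2,X_3\}.
\]
For $X_1$ we have $Y'=X'X_2N$, and for $X_2$ we have $Y'=X'X_1N$. Since $\E[N|F]=X_3$, squared error gives
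\[
U(F,X_1)=\tfrac14\E[X_2^2X_3^2]=\tfrac5{16},\qquad U(F,X_2)=\tfrac14\E[X_1^2X_3^2]=\tfrac12.
\]

\subsection{Colliders}

The blood relation experiment of \citet{umfi} uses a linear model with normal, uniform and exponential noise on the graph
\[
X_1\to X_2\to X_3\leftarrow L\to Y\to X_4,
\]
where $L$ is latent. Here $\mathcal N=\{X_1,X_2\}$, and the criterion of Theorem~\ref{thm:graph}(ii) holds. So no pair is obstructed, which agrees with their empirical findings. The criterion of Theorem~\ref{thm:graph}(i) fails, so nonlinear models on the same graph can be obstructed.

The effect of an obstruction can be almost as large as $I(Y;F)$. Let $X\sim\mathrm{Bernoulli}(\eta)$, let $Y$ be uniform on $\{-1,1\}$, and let $N$ be standard normal, all independent. Put $Z=XY+N$ and $F=\{X,Z\}$. The graph is $X\to Z\leftarrow Y$, and \eqref{eq:MF} holds. In nats, $I(Y;F)=\eta c$ with $c=I(Y;Y+N)>0$.

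Let $S$ be any optimal preprocessing for $(F,X)$, seeded or not. Given $X=0$ it is independent of $Y$, so (P2) yields $|\E[Y|S]|\le\eta$. Bounding the Kullback--Leibler divergence by the $\chi^2$ divergence gives $I(Y;S)\le\eta^2$. Therefore
\[
U(F,X)\ge(1-\eta/c)\,I(Y;F).
\]
For small $\eta$, every optimal preprocessing credits this unrelated feature with nearly all of the information in the data. Rank-matched UMFI gives it zero.

\section{CONCLUSION}\label{sec:conclusion}

We replaced the Gaussian assumption in the main theorem of \citet{umfi} with a necessary and sufficient condition, and found the causal graphs on which that condition always holds. We then gave an explicit preprocessing that extends the Gaussian scores and satisfies all three axioms for every faithful distribution.

These results have several limitations. First, they concern population values, and we have not studied estimation error or run experiments. Second, Theorem~\ref{thm:main} is an existence result whose construction visits every subset of the features. Third, the rank-matched preprocessing is not a function of the features alone, and we prove conservation of predictive power only for mutual information. Theorem~\ref{thm:main}(iii) shows that some departure from optimality is necessary. Finally, with three or more unordered classes, the rank-matched score can depend on how the labels are coded, although the axioms hold for every coding.

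A natural next step is a finite-sample theory for Algorithm 1, including confidence intervals. It would also be useful to find a construction for vector responses that does not depend on an ordering.

\appendix
\section*{SUPPLEMENT}

\section{Monotonicity under independence}

The following fact is essentially Proposition 5.2.1 in the full version of \citet{chen}. For mutual information it is Theorem A.3 of \citet{umfi}. We include the proof for our setting.

\begin{lemma}\label{lem:mono}
Let $d$ be jointly convex, $X\indep S$ and $T\in\I(S)$. Then $\Delta(Y;X\mid T)\le\Delta(Y;X\mid S)$.
\end{lemma}

\begin{proof}
Let $K$ be the conditional law of $S$ given $T$. By independence, $K$ is also the conditional law of $S$ given $(T,X)$. Hence
\[
P_{Y|T,X}=\int P_{Y|S=s,X}\,K(ds),\qquad P_{Y|T}=\int P_{Y|S=s}\,K(ds).
\]
Apply joint convexity and take expectations.
\end{proof}

\section{Scores attained by complements}

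We use the assumptions and notation of Theorem~\ref{thm:main} and its proof.

\begin{lemma}[Extension]\label{lem:extend}
If $(A,\hat X)\preceq(B,X)$ and $v\in J(A,\hat X)$, then $J(B,X)$ has an element that is at least $v$. Moreover, $J(B,X)$ is nonempty for every pair.
\end{lemma}

\begin{proof}
Let $S$ be a complement for $(A,\hat X)$ with score $v$. If $B\in\I(A)$, then $S$ is also a complement for $(B,X)$, with the same score.

Otherwise, code $B$ as a real variable by a Borel injection, and let $V$ be the rank of this variable given $A$, using a new seed. If $F$ is regular, some member of $B$ has an atomless conditional law given $A$. Then so does $B$, and the seed is not used.

By \eqref{eq:rank}, $B\in\I(A,V)\subseteq\I(S,V,X)$. Also, $V$ is independent of $A$ and the seed of $S$ taken together, so $V\indep(S,X)$. With $S\indep X$, this gives $(S,V)\indep X$. Thus $(S,V)$ is a complement for $(B,X)$, and its score is at least $v$ by Lemma~\ref{lem:mono}.

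Finally, a constant is a complement for $(\{X\},X)$, and $(\{X\},X)\preceq(B,X)$.
\end{proof}

The next proof joins two complements by a path. It uses the rescaling known in topology as Alexander's trick; see \citet{keane} for the related fact that the group of measure-preserving maps of an interval is contractible.

\begin{lemma}[Intermediate values]\label{lem:interval}
$J(A,X)$ is an interval.
\end{lemma}

\begin{proof}
Let $S_0$ and $S_1$ be complements with scores $v_0$ and $v_1$. Both scores are at most $I(Y;F)<\infty$. If seeds are allowed, let $C$ be an independent $\mathrm{Bernoulli}(t)$ variable. Then $(C,S_C)$ is a complement with score $(1-t)v_0+tv_1$, as required.

Now let $F$ be regular, so that complements must be deterministic. If $A\in\I(X)$, every complement is constant and $v_0=v_1$. Otherwise $A$ is atomless given $X$. The law of a complement $S$ is then atomless, because $S\indep X$ and $A\in\I(S,X)$ would turn an atom of $S$ into a conditional atom of $A$. We may therefore recode $S_0$ and $S_1$ to be uniform on $(0,1)$ without changing their $\sigma$-fields.

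\emph{A path of complements.} Let $\mu$ be the law of $X$ and let $m=\mu\otimes\mathrm{Leb}$. Both $(X,S_0)$ and $(X,S_1)$ have law $m$ and generate $\sigma(A)$. Hence $S_0=\tau(X,S_1)$ for a function $\tau$ such that $T(x,s)=(x,\tau(x,s))$ preserves $m$ and is invertible up to null sets. For $t\in[0,1]$, define
\begin{equation}\label{eq:path}
\tau_t(x,s)=\begin{cases}t\,\tau(x,s/t),&s<t,\\ s,&s\ge t,\end{cases}
\qquad T_t(x,s)=(x,\tau_t(x,s)).
\end{equation}
The map $T_t$ is a rescaled copy of $T$ on $\{s<t\}$ and the identity elsewhere, so it is invertible and preserves $m$. Define $S_t$ by $(X,S_t)=T_t^{-1}(X,S_0)$. This agrees with the given complements at $t=0$ and $t=1$. For every $t$, the vector $(X,S_t)$ has law $m$ and generates $\sigma(A)$, so $S_t$ is a deterministic complement. Its score is $I(Y;A)-I(Y;S_t)$. By the intermediate value theorem, it suffices to show that $I(Y;S_t)$ is continuous in $t$.

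\emph{Continuity of the maps.} For a bounded continuous function $\theta(x,s)$, define $\theta_t$ as in \eqref{eq:path}. The path $t\mapsto\theta_t$ is continuous in $L^1(m)$ by dominated convergence. Since $\|\theta_t-\tau_t\|_1=t^2\|\theta-\tau\|_1$, and such $\theta$ are dense, $t\mapsto\tau_t$ is continuous in $L^1(m)$ as well.

Put $M=m\otimes P_Y$. For $k\in L^1(M)$, write $k^t(x,s,y)=k(x,\tau_t(x,s),y)$. If $k$ is bounded and continuous, the previous paragraph shows that $t\mapsto k^t$ is continuous in $L^1(M)$. Each map $k\mapsto k^t$ is a linear isometry, so the same holds for all $k\in L^1(M)$.

\emph{Continuity of the information.} Let $\varphi(z)=z\log z$. Since $I(Y;A)<\infty$, the vector $(X,S_0,Y)$ has a density $f$ with respect to $M$, and $\varphi(f)\in L^1(M)$. The density of $(X,S_t,Y)$ is $f^t$. Therefore
\[
I(Y;S_t)=\iint\varphi(g_t)\,ds\,dP_Y,\qquad g_t(s,y)=\int f^t(x,s,y)\,\mu(dx).
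\]
By Jensen's inequality,
\[
-1/e\le\varphi(g_t)\le\int(\varphi\circ f)^t\,d\mu.
\]
Let $t_n\to t$. Taking $k=f$ shows that $g_{t_n}\to g_t$ in $L^1$, so $\varphi(g_{t_n})\to\varphi(g_t)$ in measure. Taking $k=\varphi\circ f$ shows that the upper bounds converge in $L^1$, so the sequence $\varphi(g_{t_n})$ is uniformly integrable. Vitali's theorem gives $I(Y;S_{t_n})\to I(Y;S_t)$.
\end{proof}

\section{Proof of the graphical criteria}\label{app:graph}

We use three standard facts. Under the Markov property, two disjoint sets of vertices that are each closed under taking ancestors are independent. For binary variables on a given graph, Lebesgue almost every choice of conditional probability tables is faithful \citep{meek}. For linear Gaussian models, Lebesgue almost every choice of coefficients and noise variances is faithful \citep[Theorem 3.2]{sgs}.

\begin{proof}[Proof of Theorem~\ref{thm:graph}(i)]
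Suppose the criterion holds. Then $\An(\mathcal N)$ is disjoint from $\An(\mathcal B\cup\{Y\})$, so $\mathcal N\indep(\mathcal B,Y)$. Hence $P_{Y|A}=P_{Y|A\cap\mathcal B}$, which is independent of every $X\in\mathcal N$.

Conversely, suppose that $X\in\mathcal N$ and $Z\in\mathcal B$ share an ancestor. Choose vertices without parents $L_1\in\An(X)\cap\An(Z)$ and $L_2\in\An(Y)\cap\An(Z)$. Since $X\in\mathcal N$, we have $L_1\notin\An(Y)$ and $L_2\notin\An(X)$. Let $L_1$ and $L_2$ be fair bits, set all other parentless vertices to $1$, and let each remaining vertex be the product of its parents. Then $X=L_1$, $Y=L_2$ and $Z=L_1L_2$.

For any binary model on $G$ in which $X$ is not constant, put
\[
M_x=\E\bigl[\mathbb P(Y=1|X,Z)^2\bigm|X=x\bigr]
=\sum_z\frac{\mathbb P(X=x,Z=z,Y=1)^2}{\mathbb P(X=x,Z=z)\,\mathbb P(X=x)},
\]
with $0/0=0$. This is continuous in the probability tables, since $a^2/b$ is continuous on $\{0\le a\le b\}$. In our model $M_0=1/4$ and $M_1=1/2$. Thus $M_0\ne M_1$ on a set of tables of positive measure, which contains a faithful model. In that model $(\{X,Z\},X)$ is obstructed.

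To obtain a density, add an independent seed to every variable. Each new variable is a bijective function of the old variable and its seed. All conditional independences between vertices are therefore unchanged, and $I(Y;F)\le\log2$. The new posterior determines the old one, so the pair is still obstructed.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:graph}(ii)]
In a linear model, $V=\sum_k w(k,V)\epsilon_k$. Here $\epsilon_k$ is the noise at vertex $k$, and $w(k,V)$ is the sum, over directed paths from $k$ to $V$, of the product of the coefficients along the path. In particular, $w(V,V)=1$.

\emph{Sufficiency.} Let $X\in\mathcal N$, let $(A,X)$ be a pair, and put $D=\An(\mathcal B\cup\{Y\})$. A feature $V\notin D$ has no ancestor in $D$. Indeed, $V\in\mathcal N$, so such an ancestor could not be an ancestor of $Y$. It would then have a directed path to $\mathcal B$, and the criterion would put $V$ on that path, giving $V\in D$. Thus $F\setminus D$ is independent of $D$, and $P_{Y|A}=P_{Y|A\cap D}$. If $X\notin D$, this posterior is independent of $X$.

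Suppose that $X\in D$, and take $V\in(A\cap D)\setminus\An(X)$. Then $V\in\An(\mathcal B)$, since a feature that is an ancestor of $Y$ lies in $\mathcal B$. Any directed path from $\An(X)$ to $V$ can thus be prolonged to $\mathcal B$, and the prolonged path contains $X$. As $V\notin\An(X)$, the vertex $X$ comes before $V$. Hence $w(k,V)=w(k,X)\,w(X,V)$ for all $k\in\An(X)$, and
\[
W_V=V-w(X,V)X
\]
involves only noise terms outside $\An(X)$. The same is true of $Y$. Let $W$ be the vector of all $W_V$. The set $A\cap D$ generates the same $\sigma$-field as $(A\cap\An(X),W)$, and $\An(X)\indep(W,Y)$. Therefore $P_{Y|A}=P_{Y|W}$, which is independent of $X$.

\emph{Necessity.} Let $X\in\mathcal N$ and $Z\in\mathcal B$, and suppose that a directed path from some $j\in\An(X)$ to $Z$ avoids $X$. Choose a faithful centred Gaussian model with positive coefficients and positive noise variances, and denote its variables by $V^0$. Since $X^0\indep Y^0$, regression gives
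\[
Z^0=\lambda X^0+\gamma Y^0+N,
\]
where $X^0$, $Y^0$ and $N$ are independent nondegenerate Gaussian variables. We have $\gamma>0$, because $Z$ and $Y$ share an ancestor and all coefficients are positive.

The path avoiding $X$ gives $w(j,Z)>w(j,X)\,w(X,Z)$. So the ratio $w(k,Z)/w(k,X)$ takes different values at $k=j$ and $k=X$, and there is $L\in\An(X)$ with
\[
\kappa=w(L,Z)-\lambda\,w(L,X)\ne0.
\]
Add an independent $\mathrm{Bernoulli}(\eta)$ variable $C$, with $0<\eta<1$, to the noise at $L$. In the resulting linear model,
\[
Y=Y^0,\qquad X=X^0+w(L,X)\,C,\qquad Z=\lambda X+\gamma Y+\kappa C+N.
\]
Since $w(L,X)>0$, the function $\theta(x)=\mathbb P(C=1|X=x)$ is strictly increasing. Let $q_x$ be the density of $\kappa C+N$ given $X=x$, and let $p_Y$ be the density of $Y$. The posterior of $Y$ given $(X,Z)=(x,z)$ has density proportional to
\[
p_Y(y)\,q_x(z-\lambda x-\gamma y).
\]
Dividing the posterior by $p_Y$ and renormalizing gives a probability measure with variance
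\[
\gamma^{-2}\bigl[\Var N+\kappa^2\theta(x)(1-\theta(x))\bigr].
\]
Thus the nonconstant variable $\theta(X)(1-\theta(X))$ is a function of both $X$ and $P_{Y|X,Z}$. These two cannot be independent, so $(\{X,Z\},X)$ is obstructed.

The joint density of the new model is $p_\eta=(1-\eta)p_0+\eta p_1$, where $p_0$ is the original Gaussian density and $p_1$ is a translate of it. Its total variation distance from $p_0$ is at most $\eta$. For each of the finitely many d-connections in $G$, the corresponding marginals satisfy $p_0(a,b,c)\,p_0(c)\ne p_0(a,c)\,p_0(b,c)$ at some point. The marginals of $p_\eta$ are jointly continuous in their arguments and in $\eta$. For small $\eta$, each inequality therefore persists on an open set, and the model is faithful. Finally, $C\indep Y$ and the model is a nondegenerate Gaussian given $C$, so $I(Y;F)\le I(Y;F\mid C)<\infty$.
\end{proof}

\end{document}
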